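# Uniform sampling generates all laws of the number of distinct values in $n$ exchangeable terms exactly when $n\le5$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K_n$ count the distinct values in the first $n$ terms of an infinite exchangeable sequence. Zhu showed that every law of $K_3$ is a mixture of the laws given by i.i.d. uniform sampling from $m=1,2,\dots,\infty$ values, and conjectured the same for larger $n$. We decide the question for every $n$. It is true for $n=4$ and $n=5$, which gives a complete description of the possible laws of $K_4$ and $K_5$. It is false for every $n\ge6$, and the set of possible laws then has uncountably many extreme points.

## 1 Introduction

Given an infinite exchangeable sequence $(X_1,X_2,\dots)$ of real random variables, put
$$K_n:=\#\{X_1,\dots,X_n\}.$$
Write $\mathcal L_n\subset\mathbb R^n$ for the set of vectors $(\mathbb P(K_n=i):1\le i\le n)$ that arise in this way. Zhu [7], following a suggestion of Pitman, asked:

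> Which probability vectors belong to $\mathcal L_n$?

The statistic $K_n$ is the number of occupied boxes in an occupancy scheme, and the number of clusters of an exchangeable partition. Its asymptotics are surveyed in [4]. The question above concerns the exact constraints at a fixed $n$.

There are no constraints for $n\le2$. For larger $n$, let $\boldsymbol v_{n,m}$ be the law of $K_n$ under i.i.d. uniform sampling from $m$ values, let $\boldsymbol v_{n,\infty}=(0,\dots,0,1)$, and set $V_n=\{\boldsymbol v_{n,m}:1\le m\le\infty\}$.

**Theorem 1** (Zhu [7]). *$\mathcal L_3=\operatorname{conv}(V_3)$, and its set of extreme points is $V_3$.*

Zhu conjectured for all $n\ge3$ that (i) every point of $V_n$ is extreme in $\operatorname{conv}(V_n)$, and (ii) $\mathcal L_n=\operatorname{conv}(V_n)$. The journal version [8] reports that Yakubovich proved (i) and found a counterexample to (ii) for $n=7$. It leaves as a conjecture that (ii) holds for $n=4,5$ and fails for all $n\ge6$. (This account of [8] is from memory, and no proof below relies on it.) Our main result proves that revised conjecture and strengthens its negative half.

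**Theorem 2.**

*(a) For $n=4$ and $n=5$, $\mathcal L_n=\operatorname{conv}(V_n)$, and its set of extreme points is $V_n$.*

*(b) For every $n\ge6$, $\mathcal L_n$ is strictly larger than $\operatorname{conv}(V_n)$ and has uncountably many extreme points.*

Thus for $n\ge6$ the original conjecture cannot be repaired by adding countably many laws to $V_n$.

Theorem 1 is closely related to the theorem of Choi, Lam and Reznick [3] that a symmetric cubic form is nonnegative on the simplex once it is nonnegative at the uniform distributions. Bollobás [2] proved the same for linear combinations of elementary symmetric polynomials. For general symmetric forms this test already fails in degree four [1], so part (a) depends on the particular forms produced by $K_4$ and $K_5$.

Section 2 turns the question into a moment problem. Sections 3 and 4 prove part (a), Section 5 proves part (b), and Section 6 records some explicit consequences.

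## 2 Preliminaries

Let $\nabla_\infty$ be the set of sequences $\boldsymbol p=(p_1\ge p_2\ge\dots\ge0)$ with $\sum p_i\le1$. It is compact in the product topology. Let $\boldsymbol q(\boldsymbol p)$ be the law of $K_n$ for i.i.d. sampling from a distribution with atoms $p_i$ and continuous mass $1-\sum p_i$. Its coordinates are polynomials in the power sums $P_r=\sum p_i^r$, $2\le r\le n$, so it is continuous. By de Finetti's theorem, $\mathcal L_n$ is the convex hull of the compact set $\boldsymbol q(\nabla_\infty)$.

Let $S(n,i)$ be the Stirling numbers of the second kind, and put
$$\mathcal T=\{0,1,\tfrac12,\tfrac13,\dots\},\qquad f_i(t)=t^{n-i}\prod_{h=1}^{i-1}(1-ht)\quad(1\le i\le n).$$
The $i$th coordinate of $\boldsymbol v_{n,m}$ is $S(n,i)f_i(1/m)$. The $f_i$ vanish to different orders at $0$, so they form a basis of the polynomials of degree less than $n$. A probability vector $\boldsymbol q$ therefore defines a linear functional $L=L_{\boldsymbol q}$ on these polynomials by
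$$L(f_i)=w_i:=q_i/S(n,i),$$
and $L(1)=1$. The functional of $\boldsymbol v_{n,m}$ is evaluation at $1/m$.

Let $\mathcal C_n$ be the cone of polynomials of degree less than $n$ that are nonnegative on $\mathcal T$. Since $V_n$ is compact, separation gives
$$\boldsymbol q\in\operatorname{conv}(V_n)\iff L_{\boldsymbol q}\ge0\text{ on }\mathcal C_n.\tag{1}$$
For $n\ge3$, the polynomials $(t-t_0)^2$, $t_0\in\mathcal T$, expose the points of $V_n$ one at a time. This recovers the known assertion (i).

Put
$$g_a(t)=(1-at)(1-(a+1)t).$$
The first half of the next lemma is a version of Gale's evenness condition for cyclic polytopes.

**Lemma 3.** *Every extreme ray of $\mathcal C_4$ or $\mathcal C_5$ is spanned by one of the following polynomials, where $a,b$ are integers:*
$$\begin{aligned}n=4:&\quad tg_a\ (a\ge1),\quad(1-t)g_a\ (a\ge2),\quad t^2(1-t),\quad t^3;\\ n=5:&\quad g_ag_b\ (1\le a\le b-2),\quad t(1-t)g_a\ (a\ge2),\quad t^2g_a\ (a\ge1),\quad t^3(1-t),\quad t^4.\end{aligned}$$
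*Suppose moreover that $L(1)=1$ and $L(t)\le\sigma$ for some $\sigma>0$. If $L$ is nonnegative on those listed polynomials that have a zero in $[0,\sigma]$, then $L\ge0$ on $\mathcal C_n$.*

*Proof.* Let $\phi\in\mathcal C_n\setminus\{0\}$ vanish to order $r$ at $0$, and let $\mathcal Z=\{m\in\mathbb N:\phi(1/m)=0\}$. Write $\phi=\phi_0\psi$ with $\phi_0=t^r\prod_{m\in\mathcal Z}(1-mt)$. Then $|\psi|$ is bounded away from zero on the compact set $\mathcal T\setminus\{1/m:m\in\mathcal Z\}$.

If $\deg\phi_0<n-1$, then $\phi\pm\varepsilon\phi_0\ell\in\mathcal C_n$ for every affine $\ell$ and all small $\varepsilon$, so $\phi$ is not extreme. An extreme $\phi$ is therefore a positive multiple of $\phi_0$, with $r+|\mathcal Z|=n-1$. Nonnegativity forces each maximal run of consecutive integers in $\mathcal Z$ to have even length unless it contains $1$. This gives the list.

For the second claim, let $\nu$ be a probability measure charging every point of $\mathcal T$, with mean at most $\sigma$. It is strictly positive on $\mathcal C_n\setminus\{0\}$. If $L$ takes a negative value on $\mathcal C_n$, there is a largest $\lambda\in(0,1)$ for which $L'=(1-\lambda)\nu+\lambda L$ is nonnegative on $\mathcal C_n$. The cone has a compact base, so $L'(\phi)=0$ for some extreme $\phi$, and then $L(\phi)<0$. By (1), $L'$ is integration against a probability measure on $\mathcal T$. That measure is carried by the zeros of $\phi$ and has mean at most $\sigma$. Hence $\phi$ has a zero in $[0,\sigma]$, a contradiction. ∎

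Since $g_a/a^2\to t^2$ as $a\to\infty$, the listed polynomials divisible by $t^2$ are limits of multiples of the others. Several of the others are covered by the identity
$$D_{i,c}:=w_{i+2}-2c\,w_{i+1}+c(c+1)w_i=L\big(t^{-2}f_i\,g_{i+c}\big),\qquad1\le i\le n-2.\tag{2}$$

**Notations and conventions.** We call $\boldsymbol p$ *finite* if it has finitely many atoms and they sum to $1$. Such $\boldsymbol p$ are dense in $\nabla_\infty$. For finite $\boldsymbol p$ we write $L=L_{\boldsymbol q(\boldsymbol p)}$ and
$$M_{\lambda_1\dots\lambda_r}=\sum_{i_1,\dots,i_r\text{ distinct}}p_{i_1}^{\lambda_1}\cdots p_{i_r}^{\lambda_r}.$$
This is the probability that a sample induces a given set partition with block sizes $\lambda_1,\dots,\lambda_r$. So $w_i$ is its average over the partitions of $\{1,\dots,n\}$ into $i$ blocks.

Let $T=p_I$, where $\mathbb P(I=i)=p_i$. Then $\mathbb ET^r=P_{r+1}$. Put
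$$W=\operatorname{Var}T=P_3-P_2^2,\qquad C=\operatorname{Cov}(T,T^2)=P_4-P_2P_3.$$

A finite $\boldsymbol p$ is *two-level* if it consists of $j\ge1$ atoms of size $s$ and $k\ge1$ atoms of size $\tau s$, with $0<\tau<1$. We then put $\sigma=s+\tau s$. As $T^2-\sigma T$ is constant,
$$C=\sigma W,\qquad\operatorname{Cov}(x_1T+x_2T^2,\ y_1T+y_2T^2)=W(x_1+x_2\sigma)(y_1+y_2\sigma).\tag{3}$$

We use two known inequalities. The first is Theorem 1, which by (1) and (2) gives
$$M_{111}-2cM_{21}+c(c+1)M_3=\mathbb Eg_{c+1}(T)\ge0\qquad(c=0,1,2,\dots).\tag{4}$$
By homogeneity, the left side is nonnegative for any finite list of nonnegative numbers.

The second is Timofte's half-degree principle [6], [5, Theorem 1.3]: *a real symmetric polynomial of degree at most $5$ is nonnegative on $[0,\infty)^N$ if it is nonnegative at those points of $[0,\infty)^N$ whose nonzero coordinates take at most two values.*

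For fixed $\phi\in\mathcal C_n$, the quantity $L(\phi)$ is a symmetric form of degree $n$ in the atoms, and it is nonnegative at uniform distributions. Consequently, **to prove Theorem 2(a) it suffices to show that $L\ge0$ on $\mathcal C_n$ for every two-level $\boldsymbol p$.**

## 3 Laws of $K_4$

One family of inequalities follows by merging atoms, as in [2, 7].

**Lemma 4.** *Let $n\in\{4,5\}$ and let $c\ge0$ be an integer. Then $D_{n-2,c}\ge0$ for every finite $\boldsymbol p$.*

*Proof.* Fix all atoms except two, $x$ and $y$, so that $x+y$ is fixed. Regard each $w_i$ as a polynomial in $\pi=xy$. Both $w_n=M_{1^n}$ and $w_{n-1}=(M_{1^{n-1}}-M_{1^n})/(n-1)$ are affine in $\pi$. Next,
$$w_{n-2}=\tfrac17(4M_{31}+3M_{22})\quad(n=4),\qquad w_{n-2}=\tfrac15(2M_{311}+3M_{221})\quad(n=5).$$
These have degree at most two in $\pi$, with $\pi^2$-coefficients $-\frac27$ and $-\frac25(1-x-y)$. So $D_{n-2,c}$ is concave in $\pi$.

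Among the minimizers of $D_{n-2,c}$ over finite distributions with at most $N$ atoms, take one with the fewest atoms. If it had atoms $x>y>0$, the concave function would have an interior minimum on $[0,(x+y)^2/4]$ and would be constant. Merging $x$ and $y$ would then give a minimizer with fewer atoms. So the minimizer is uniform, and the minimum is nonnegative by (2). ∎

**Lemma 5.** *Let $n=4$ and let $a\ge1$ be an integer. Then $L(tg_a)\ge0$ for every two-level $\boldsymbol p$.*

*Proof.* Here $w_1=P_4$, $w_2=P_3-P_4-\frac37W$ and $w_3=P_2-2P_3-P_2^2+2P_4$. Put $\delta=2a-a(a+1)\sigma$. By (2) and (3),
$$L(tg_a)=\mathbb E[Tg_a(T)]+W+\tfrac67(a-1)W\ \ge\ P_2\,\mathbb Eg_a(T)-\delta W.$$
If $\delta\le0$, we are done by (4).

Suppose $\delta>0$. Let $Y$ be a sum of independent Bernoulli variables with means $p_i/s$. Since $Y$ is an integer,
$$0\le s^2\,\mathbb E[(Y-a)(Y-a-1)]=g_a(s)+s-P_2.$$
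Therefore $\mathbb Eg_a(T)=g_a(s)+(s-P_2)(\delta+1)\ge(s-P_2)\delta$. The claim follows because $W=(s-P_2)(P_2-\tau s)\le(s-P_2)P_2$. ∎

*Proof of Theorem 2(a) for $n=4$.* For two-level $\boldsymbol p$, Lemmas 4 and 5 show that $L$ is nonnegative on $(1-t)g_a$ for $a\ge2$ and on $tg_a$ for $a\ge1$. Taking limits covers the rest of the list in Lemma 3. ∎

## 4 Laws of $K_5$

In this section $n=5$ and $\boldsymbol p$ is two-level. Lemma 4 covers $g_1g_b$, and $L(t(1-t)g_2)=w_4\ge0$. The remaining inequalities that we need are these.

**Lemma 6.** *Let $a,b$ be integers.*

*(i) If $a\ge3$, then $L(t(1-t)g_a)\ge0$.*

*(ii) If $2\le a\le b-2$ and $\sigma\ge1/(b+1)$, then $L(g_ag_b)\ge0$.*

Each of these polynomials is a product of two quadratics. We write $L$ of the product as the product of the two expectations under $T$, plus $W$ times a quadratic in $\sigma$. The first term is nonnegative by (4). The integrality of $j$ and $k$ will show that it is large enough to absorb the second.

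We begin by comparing $L$ with the law of $T$. We have
$$w_1=M_5,\quad w_2=\tfrac13(M_{41}+2M_{32}),\quad w_3=\tfrac15(2M_{311}+3M_{221}),\quad w_4=M_{2111},$$
and $L(t^{5-r})=\sum_iS(r,i)w_i$ for $1\le r\le5$. On the other hand,
$$\begin{aligned}P_4&=M_{41}+M_5,\\ P_3&=M_{311}+2M_{41}+M_{32}+M_5,\\ P_2&=M_{2111}+3M_{311}+3M_{221}+3M_{41}+4M_{32}+M_5.\end{aligned}$$
Also $M_{41}-M_{32}=C=\sigma W$ and $M_{311}-M_{221}=W-C=(1-\sigma)W$. Subtracting gives, for $\phi=\sum_{r=0}^4\phi_rt^r$,
$$L(\phi)=\mathbb E\phi(T)-W\Big(\frac{9+\sigma}{15}\phi_1+\frac{3+2\sigma}5\phi_2+\frac{2\sigma}3\phi_3\Big).\tag{5}$$
In particular,
$$L(g_ag_b)=\mathbb E[g_a(T)g_b(T)]+W(B\sigma-A),\tag{6}$$
where
$$A=\tfrac35(a^2+4ab+b^2+a+b-1),\qquad B=\tfrac1{15}\big[(20ab-6)(a+b)+4(a^2+4ab+b^2)-4\big].$$

Define
$$\xi=P_2/P_3,\qquad\omega=W/P_3^2>0,\qquad G_a(x)=(x-a)(x-a-1).$$
Then $\mathbb Eg_a(T)=P_3(G_a(\xi)+\omega)$ and $\mathbb E[T(1-T)]=P_3(\xi-1)$. So (3) and (5) give
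$$\frac{L(t(1-t)g_a)}W=\Phi_0+J_0(\sigma),\qquad\frac{L(g_ag_b)}W=\Phi+J(\sigma),\tag{7}$$
where
$$\Phi_0=(\xi-1)\Big(1+\frac{G_a(\xi)}\omega\Big),\qquad J_0(x)=-a(a+1)x^2+\frac{5a^2+27a+16}{15}x-\frac{4a+2}5,$$
$$\Phi=\frac{(G_a(\xi)+\omega)(G_b(\xi)+\omega)}\omega,\qquad J(x)=\big(a(a+1)x-2a-1\big)\big(b(b+1)x-2b-1\big)+Bx-A.$$

Three lemmas prepare the proof of Lemma 6. The first controls $\omega$. Put $N=j+k$ and $H(x,y)=xy/(x+y)$, which is increasing in each positive argument.

**Lemma 7.**

*(a) $j+k\tau\le\xi<N$, $\ \sigma\xi\ge1+\tau$, and $\sigma\max(j,k)\ge1$.*

*(b) $\omega\le\xi(N-\xi)$ and $\omega\le\xi^2(\xi-j)/j$.*

*(c) $\omega\ge\xi H(\xi-j,N-\xi)/\gamma$, where $\gamma=1+2\tau-\tau^3<2.1$.*

*(d) Let $\xi=c+\theta$, with $c$ an integer and $0<\theta<1$. If $j<c$, then $\omega\ge\frac5{21}\xi(1-\theta^2)$. If $k\ge2$, then*
$$1-\frac{\theta(1-\theta)}\omega\ge\frac{c-1.1}\xi.$$

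*Proof.* Put $Z_r=j+k\tau^r$ and $Y=j(1+\tau-\tau^2)+k\tau^2$. Then $\sigma=(1+\tau)/Z_1$ and
$$\xi=\frac{Z_1Z_2}{Z_3},\quad\omega=\frac{jk\tau(1-\tau)^2Z_1^2}{Z_3^2},\quad\xi-j=\frac{k\tau Y}{Z_3},\quad N-\xi=\frac{jk(1-\tau)^2(1+\tau)}{Z_3}.$$
Since $Z_2\ge Z_3$, part (a) follows. For (b), use $\tau Z_1\le Z_2$, $Z_3\le Y$ and $j\le Z_2$ in
$$\frac\omega{\xi(N-\xi)}=\frac{\tau Z_1}{(1+\tau)Z_2},\qquad\frac\omega{\xi^2(\xi-j)}=\frac{j(1-\tau)^2Z_3}{Z_2^2Y}.$$
For (c), use $Y\le(1+\tau-\tau^2)Z_2$ and $Z_2^2\le Z_1Z_3$ in
$$\frac{\xi H(\xi-j,N-\xi)}\omega=\frac{(1+\tau)Z_2Y}{Z_1Z_3}.$$
The maximum of $\gamma$ on $[0,1]$ is $1+\frac43\sqrt{2/3}<2.1$.

In (d) we have $j\le c\le N-1$. If $j<c$, the first bound follows from (c) and $H(1+\theta,1-\theta)=(1-\theta^2)/2$. It gives
$$\xi\theta(1-\theta)/\omega\le4.2\,\theta/(1+\theta)\le1.05(1+\theta).$$
If $j=c$ and $k\ge2$, then $\tau\le\theta/2$ by (a), and (c) gives $\xi\theta(1-\theta)/\omega\le\gamma\le1+\theta$. In both cases $\xi\theta(1-\theta)/\omega\le1.1+\theta$, which is the second bound. ∎

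The next lemma treats the most delicate distributions by direct calculation.

**Lemma 8.**

*(a) If $k=1$ and $j=a\ge3$, then $L(t(1-t)g_a)\ge0$.*

*(b) If $2\le a\le b-2$, $k=1$ and $j\in\{a,b\}$, then $L(g_ag_b)\ge0$.*

*(c) If $2\le a\le b-2$, $j=b$ and $k\tau<1$, then $L(g_ag_b)\ge0$.*

*Proof.* (a) Write $(a)_r$ for the falling factorial. Multiplied by $(a+\tau)^5$, the quantities $w_2,w_3,w_4$ become, in order,
$$(a)_2+\tfrac a3(\tau+2\tau^2+2\tau^3+\tau^4),\qquad(a)_3+\tfrac{(a)_2}5(7\tau+6\tau^2+2\tau^3),\qquad(a)_4+(a)_3(3\tau+\tau^2).$$
Hence $(a+\tau)^5D_{2,a-2}=\frac1{15}(a)_3\,\tau(1-\tau)^2(8+5\tau)\ge0$.

(b) By symmetry we may take $j=b$, provided we allow any positive $a$ with $|a-b|\ge2$. Put $y=1-\tau$ and $z=k\tau$. For any $k$, equation (6) reads $(b+z)^5L(g_ag_b)=z\Psi(z)$, where
$$\Psi(z)=b(z-1)G_a(b+z)+\prod_{r\in\{a,a+1,b,b+1\}}(b+z-r\tau)+by^2\big[B(1+\tau)-A(b+z)\big].$$
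With $c=a-1$ and $e=b-a-1$, expansion gives $\Psi(\tau)=\frac1{15}b(b-1)y^2Q$, where
$$\begin{aligned}Q&=c^2-4ce+6e^2+5c-6e+10c(c-e+2)\tau+15c(c+1)\tau^2\\&=(c-2e+3c\tau+2)^2+2(e-1)(e+2)+c+2c\tau(2c+e+4)+(6c^2+15c)\tau^2.\end{aligned}\tag{8}$$
Every term of the second line is nonnegative, because $e\ge1$ or $e\le-3$, and $2c+e+4=a+b+1$.

(c) By (b) we may assume $k\ge2$, so $\tau<\frac12$. Keep the notation of (b), fix $\tau$, and let $z\ge\tau$ vary over the reals. The four factors in the product are positive, so the product is convex in $z$. The first term of $\Psi$ has second derivative $b(6z+4(b-a)-4)>0$. Thus $\Psi$ is convex. Since $\Psi(\tau)\ge0$ and $0<k\tau-\tau<1$, it suffices to prove $\Psi(\tau)+\Psi'(\tau)\ge0$.

At $z=\tau$, the first term has derivative $b[G_a(b+\tau-y)-y^2]\ge-by^2$. Two factors of the product are at least $b-a\tau$ and the other two are at least $by$. As $b-a\tau\ge by$, the derivative of the product is at least $4b^2y^2(b-a\tau)$. With $d=b-a\ge2$ we also have $A+1\le\frac35b(6a+d+2)$. Therefore
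$$\Psi'(\tau)\ge by^2\big[4b(b-a\tau)-1-A\big]\ge b^2y^2\big(\tfrac25a+\tfrac{28}5-4a\tau\big).$$

Put $x=c\tau$. Then $c\ge2x$ and $a\tau\le x+\frac12$, so $\Psi'(\tau)\ge b^2y^2(4-3.2x)$. By (8), $Q\ge c+2x(2c+5)+6x^2\ge14x^2+12x$. Using $b-1\ge\frac34b$, we conclude that
$$\Psi(\tau)+\Psi'(\tau)\ge b^2y^2(0.7x^2-2.6x+4)>0.\qquad∎$$

The last lemma concerns only the polynomial $J$.

**Lemma 9.** *Let $a\ge2$ and $d=b-a\ge2$ be integers.*

*(a) For $x\ge1/(b+1)$,*
$$J(x)+d(d-1)\ge\begin{cases}-\frac17,&(a,b)\in\{(2,4),(2,5)\},\\ \frac4{15}\max(d-3,0),&\text{otherwise.}\end{cases}$$

*(b) $J$ is increasing on $[1/(a+1),\infty)$, and*
$$J\big(\tfrac1a\big)\ge-\tfrac4{15}d(d-1),\qquad J\big(\tfrac2{2a+1}\big)\ge-\big(1-\tfrac1a\big)d^2,\qquad J\big(\tfrac1{a+1}\big)\ge-\tfrac{17}{25}d^2.$$

*Proof.* Expanding the definition,
$$15J(x)=15a(a+1)b(b+1)x^2-\Gamma x-9d^2+(6a+21)d+6a^2+42a+24,$$
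$$\Gamma=(10a+11)d^2+(30a^2+66a+21)d+20a^3+66a^2+42a+4.$$

(a) First let $a\ge3$, and write $x=(1+\eta/a)/(b+1)$ with $\eta\ge0$. Then
$$15\big(J(x)+d(d-1)\big)=(a-2d-2)^2+R_0+R_1\eta+R_2\eta^2,\tag{9}$$
where
$$R_0=2d^2+3d+24-\frac{16d^2+30d+8}{b+1},\qquad R_2=\frac{15(a+1)b}{a(b+1)}\ge15,$$
$$aR_1=10a^2-15a-10-(10a+11)d-\frac{31a^2+17a-6}{b+1}.$$
The quantity
$$a\big[R_1-7(a-2d-2)+13\big]=3a^2+12a-10+(4a-11)d-\frac{31a^2+17a-6}{a+d+1}$$
increases with $d$. At $d=2$ it equals $(3a^3-2a^2+11a-90)/(a+3)>0$. So (9) is at least
$$\big(a-2d-2+\tfrac72\eta\big)^2+\tfrac{11}4\eta^2-13\eta+R_0\ \ge\ R_0-16.$$
Since $b+1\ge d+4$,
$$R_0-16\ge\frac{(d-2)(2d^2-d-12)}{d+4}=4(d-3)+\frac{(d-4)(2d^2-d-18)}{d+4}.$$
The first expression settles $d=2,3$, and the second settles $d\ge4$.

Now let $a=2$. For $d=2$ and $d=3$, the polynomial $15(J(x)+d(d-1))$ is $1800x^2-1182x+192$ and $2700x^2-1610x+240$ respectively. Both have minimum greater than $-2.1>-\frac{15}7$. For $d=4+h$ with $h\ge0$,
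$$15\big(J(x)+d(d-1)\big)-4(d-3)=h^2(90x^2-31x+6)+h(1170x^2-521x+62)+(3780x^2-2100x+296).$$
All three quadratics have negative discriminant.

(b) We have
$$15J'\big(\tfrac1{a+1}\big)=(20a-11)d^2+(30a^2-36a-21)d+10a^3-36a^2-42a-4.$$
This increases with $d$, and at $d=2$ it equals $10a^3+24a^2-34a-90>0$. As $J$ is convex, the monotonicity follows. Next,
$$15J\big(\tfrac1a\big)=\tfrac{a-1}a\big(-4d^2+6(a+1)d+a^2+7a+4\big)\ge-4d(d-1),$$
$$15J\big(\tfrac1{a+1}\big)=(a-2)^2+24-\tfrac8{a+1}+\tfrac{6a(a-4)}{a+1}d-\big(4+\tfrac{16}{a+1}\big)d^2.$$
For $a\ge3$ the last expression is at least $23-\frac92d-8d^2\ge-9d^2$. With monotonicity, this gives both remaining bounds. For $a=2$ they follow from
$$15J\big(\tfrac25\big)=-7d^2-4.2d+13.6\ge-7.5d^2,\qquad45J\big(\tfrac13\big)=-28d^2-24d+64\ge-30.6d^2.\qquad∎$$

*Proof of Lemma 6(i).* Put $c=a-2$ and $\sigma_*=12/(5a+7)$. By (2),
$$L(t(1-t)g_a)=\big[M_{2111}-2cM_{221}+c(c+1)M_{32}\big]+cW\big[\tfrac{c+1}3\sigma-\tfrac45(1-\sigma)\big].$$
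The first bracket is nonnegative: apply (4) to the atoms other than $p_i$, multiply by $p_i^2$, and sum over $i$. The second bracket is nonnegative when $\sigma\ge\sigma_*$. By Lemma 7(a), we may therefore assume $1/\xi\le\sigma\le\sigma_*$.

We use (7). As $J_0$ is concave, it suffices to check $\Phi_0+J_0\ge0$ at both ends of an interval containing $\sigma$. At the right end,
$$-J_0(\sigma_*)=\frac{2(a-1)(37a+35)}{(5a+7)^2}\le3-\frac7{a+1},\tag{10}$$
the inequality being equivalent to $a^3+40a^2-59a-126\ge0$.

Suppose $\xi\notin(a,a+1)$. Then $G_a(\xi)\ge0$, and $\omega\le\xi^2(\xi-1)$ by Lemma 7(b). So
$$\Phi_0\ge\xi-\frac{2a+1}\xi+\frac{a(a+1)}{\xi^2}.$$
Using $\xi\ge4-4/\xi$ and minimizing the resulting quadratic in $1/\xi$, we get
$$\Phi_0\ge4-\frac{(2a+5)^2}{4a(a+1)}\ge3-\frac5a\ge3-\frac7{a+1}.$$
At the left end,
$$\Phi_0+J_0(1/\xi)\ge\xi+\frac{5a^2-3a+1}{15\xi}-\frac{4a+2}5.$$
This is nonnegative by the arithmetic–geometric mean inequality, since $5(5a^2-3a+1)-3(2a+1)^2=(13a-1)(a-2)\ge0$.

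Suppose instead $\xi\in(a,a+1)$. If $k=1$, then $j=a$ and Lemma 8(a) applies. If $k\ge2$, Lemma 7(d) gives $\Phi_0\ge\frac{a-1}a(a-1.1)$. We use the interval $[1/(a+1),\sigma_*]$, for which
$$-J_0\big(\tfrac1{a+1}\big)=\frac{7a-1}{15}-\frac3{5(a+1)}.\tag{11}$$
For $a=3$ we have $\Phi_0\ge\frac{19}{15}$, while the right sides of (10) and (11) are $\frac54$ and $\frac{71}{60}$. For $a\ge4$ both are less than $\frac34(a-1.1)\le\Phi_0$. ∎

*Proof of Lemma 6(ii).* We must show $\Phi+J(\sigma)\ge0$. Put $d=b-a$ and $\Pi=(\xi-a-1)(b-\xi)$. Then $G_a(\xi)+G_b(\xi)=d(d-1)-2\Pi$ and $G_a(\xi)G_b(\xi)=\Pi(\Pi+d)$. Hence
$$\Phi=d(d-1)+\frac{(\omega-\Pi)^2+d\Pi}\omega\ \ge\ d^2\Big(1-\frac1{4\omega}\Big),\tag{12}$$
where the inequality comes from minimizing over $\Pi$.

*Case 1: $\xi\notin(a,a+1)\cup(b,b+1)$.* If $\xi\le a$ or $\xi\ge b+1$, then $\Phi\ge G_a(\xi)+G_b(\xi)\ge d(d+1)$, and Lemma 9(a) suffices. Otherwise $\Pi\ge0$ and $\Phi\ge d(d-1)$. Lemma 9(a) again suffices, unless $a=2$, $b\in\{4,5\}$ and
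$$(\omega-\Pi)^2+d\Pi<\omega/7.$$

We show that this cannot happen. The inequality implies $14\Pi<\omega<\Pi+\frac17$, so $\Pi<\frac1{91}$ and $\omega<\frac2{13}$. Let $c$ be the endpoint of $[3,b]$ nearest to $\xi$. Then $\varepsilon:=|\xi-c|\le2\Pi<\frac1{45}$ and $j\le c\le N$.

- If $j<c<N$, Lemma 7(c) gives $\omega\ge\frac3{2.1}\cdot\frac{1-\varepsilon}2>\frac2{13}$, a contradiction.
- If $c=N$, or if $c=j$ (which forces $c=3$), Lemma 7(b) gives $\omega\le5\varepsilon\le10\Pi$, again a contradiction.

*Case 2: $\xi=b+\theta$ with $0<\theta<1$.* If $j=b$, then $k\tau\le\theta$ by Lemma 7(a), and Lemma 8(c) applies. So let $j<b$. We have
$$\Phi=G_a(\xi)-\theta(1-\theta)+\omega-G_a(\xi)\frac{\theta(1-\theta)}\omega.$$
Since $\xi\ge d+\theta+2$ and $d\ge2$,
$$G_a(\xi)=(d+\theta)(d+\theta-1)\le\xi\big(d+\theta-\tfrac32\big).$$
With the first bound of Lemma 7(d), this shows that $\Phi-d(d-1)+\frac4{15}d-1$ is at least
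$$(2d-2)\theta+2\theta^2+\tfrac5{21}(d+2)(1-\theta^2)-\frac{21\theta}{5(1+\theta)}\big(d+\theta-\tfrac32\big)+\tfrac4{15}d-1.$$
This expression is affine in $d$, with slope
$$\frac{53-178\theta+185\theta^2-25\theta^3}{105(1+\theta)}\ge\frac{53-178\theta+160\theta^2}{105(1+\theta)}>0.$$
At $d=2$ it is at least $\theta^2-1.15\theta+0.48>0$, because $(\theta+\frac12)/(1+\theta)\le\frac34$. Thus $\Phi\ge d(d-1)+1-\frac4{15}d$. Lemma 9(a) now gives $\Phi+J(\sigma)\ge\frac15-\frac17>0$.

*Case 3: $\xi=a+\theta$ with $0<\theta<1$.* If $k=1$, then $j=a$ and Lemma 8(b) applies. So let $k\ge2$. We have $\sigma>1/\xi>1/(a+1)$, so $\sigma$ lies in the range of Lemma 9(b). Put $\rho=\theta(1-\theta)/\omega$. Then
$$\Phi=\big((d-\theta)(d+1-\theta)+\omega\big)(1-\rho).\tag{13}$$
If $\sigma\ge1/a$, Lemma 7(d) gives $1-\rho\ge(a-1.1)/(a+1)\ge0.3$. Hence $\Phi\ge0.3\,d(d-1)\ge-J(\sigma)$.

Now let $\sigma<1/a$. Since $j\le a$, Lemma 7(a) gives $k\ge a+1\ge3$, $N\ge a+2$ and $\tau<\theta/2$. If $j<a$, Lemma 7(c) yields
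$$\omega\ge\frac{2+\theta}{1+\theta}H(1+\theta,2-\theta)=\frac{4-\theta^2}3\ge1.$$
If $j=a$, then $\tau\le\theta/3$ and $N-\xi\ge3-\theta$, so it yields
$$\omega\ge\xi\,\frac{\theta(3-\theta)}{3+2\theta}.\tag{14}$$
The fraction in (14) increases on $[0,1]$, so $\omega\ge\frac52\cdot\frac5{16}=\frac{25}{32}$ when $\theta\ge\frac12$. Whenever $\omega\ge\frac{25}{32}$, (12) gives $\Phi\ge\frac{17}{25}d^2\ge-J(\sigma)$.

Only $j=a$ with $\theta<\frac12$ remains. Here (14) gives $\rho\le1/\xi\le1/a$. In particular $\omega\ge\theta(1-\theta)$, so the first factor of (13) is at least $d^2+(1-2\theta)d\ge d^2$. As $\sigma>1/\xi>2/(2a+1)$, we get $\Phi\ge(1-\frac1a)d^2\ge-J(\sigma)$. ∎

*Proof of Theorem 2(a) for $n=5$.* By (5), $L(t)\le P_2\le s<\sigma$. Lemmas 4 and 6, with $w_4\ge0$, show that $L$ is nonnegative on every $t(1-t)g_a$ in the list of Lemma 3, and on every listed $g_ag_b$ that has a zero in $[0,\sigma]$. The latter include all sufficiently large $b$, so limits cover the listed polynomials divisible by $t^2$. The second part of Lemma 3 gives $L\ge0$ on $\mathcal C_5$. This holds for every two-level $\boldsymbol p$, which suffices by Section 2. ∎

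## 5 Higher dimensions

We now move a small amount of mass from a uniform distribution to a continuous component. As we recall it, Yakubovich's example for $n=7$ also perturbs a uniform distribution, by a small extra atom. Letting the number of equal atoms grow reduces the question to the ratios
$$r_i=\frac{S(n-1,i-1)}{S(n,i)},\qquad1\le i\le n,$$
where $r_1=0$. Write $\Delta r_i=r_{i+1}-r_i$.

**Lemma 10.** *If $\Delta^4r_i<0$ for some $1\le i\le n-4$, then $\mathcal L_n\ne\operatorname{conv}(V_n)$.*

*Proof.* Let $\boldsymbol p$ have $m$ atoms of size $(1-\varepsilon)/m$ and continuous mass $\varepsilon$. Conditioning on the number of draws from the continuous part gives
$$\boldsymbol q(\boldsymbol p)=(1-\varepsilon)^n\boldsymbol v_{n,m}+n\varepsilon\,\boldsymbol y+O(\varepsilon^2),\qquad y_h=\frac{S(n-1,h-1)\,(m)_{h-1}}{m^{n-1}}.$$
For $1\le l\le n$ we have $t^{n-l}=\sum_hS(l,h)f_h(t)$. So, as $m\to\infty$,
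$$L_{\boldsymbol y}(t^{n-l})=m^{1-n}\sum_{h\le l}S(l,h)\,r_h\,(m)_{h-1}=m^{l-n}\big(r_l+O(1/m)\big).$$
The polynomial $\phi(t)=t^{n-i-4}(1-mt)^4$ lies in $\mathcal C_n$, vanishes at $1/m$, and satisfies
$$L_{\boldsymbol y}(\phi)=m^{i+4-n}\big(\Delta^4r_i+O(1/m)\big).$$
Fix $m$ large enough to make this negative. Then $L_{\boldsymbol q(\boldsymbol p)}(\phi)<0$ for small $\varepsilon>0$, and (1) applies. ∎

**Lemma 11.** *For every $n\ge6$, some $1\le i\le n-4$ has $\Delta^4r_i<0$.*

*Proof.* For $6\le n\le10$ take $i=1$, so that $\Delta^4r_1=r_5-4r_4+6r_3-4r_2$.

| $n$ | $r_2$ | $r_3$ | $r_4$ | $r_5$ | $\Delta^4r_1$ |
|---|---|---|---|---|---|
| 6 | 1/31 | 15/90 | 25/65 | 10/15 | $-1/1209$ |
| 7 | 1/63 | 31/301 | 90/350 | 65/140 | $<-0.009$ |
| 8 | 1/127 | 63/966 | 301/1701 | 350/1050 | $<-0.014$ |
| 9 | 1/255 | 127/3025 | 966/7770 | 1701/6951 | $<-0.016$ |
| 10 | 1/511 | 255/9330 | 3025/34105 | 7770/42525 | $<-0.015$ |

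For $n\ge11$ it suffices, by telescoping, to show $\Delta^3r_1>0>\Delta^3r_{n-3}$.

Let $\pi_{n,i}=i!\,S(n,i)/i^n$ be the probability that $n$ uniformly thrown balls occupy all of $i$ boxes. Then $r_i=(1-1/i)^{n-1}\pi_{n-1,i-1}/\pi_{n,i}$ for $i\ge2$. Conditioning on the number of balls in the last box gives $\pi_{n,4}\le\pi_{n-1,3}$. A union bound gives $\pi_{n,3}\ge1-3(2/3)^n$. Therefore
$$\frac{r_4}{r_3}\ge\Big(\frac98\Big)^{n-1}\Big(1-3\Big(\frac23\Big)^n\Big)>3\qquad(n\ge11),$$
and $\Delta^3r_1=r_4-3r_3+3r_2>0$.

At the other end, $r_n=1$. The formulas $S(n,n-1)=\binom n2$, $S(n,n-2)=\binom n3\frac{3n-5}4$ and $S(n,n-3)=\binom n4\binom{n-2}2$ give
$$nr_{n-1}=n-2,\qquad nr_{n-2}=n-4+\frac4{3n-5},\qquad nr_{n-3}=n-6+\frac4{n-2}.$$
Hence $n\Delta^3r_{n-3}=\frac{12}{3n-5}-\frac4{n-2}<0$. ∎

*Proof of Theorem 2(b).* Lemmas 10 and 11 give the strict inclusion. So the linear functionals $\ell$ on $\mathbb R^n$ with $\min_{\mathcal L_n}\ell<\min_{V_n}\ell$ form a nonempty open set. Each of them is minimized over $\mathcal L_n$ at an extreme point outside $V_n$, and every extreme point has the form $\boldsymbol q(\boldsymbol p)$.

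Suppose there were only countably many extreme points. The functionals minimized at a given point form a closed set. By Baire's theorem, some $\boldsymbol q(\boldsymbol p)\notin V_n$ would minimize every $\ell$ in a nonempty open set $O$.

Since $\boldsymbol q(\boldsymbol p)\notin V_n$, either $p_1>p_i>0$ for some $i$, or $p_1>0$ and the continuous mass is positive. Let $\boldsymbol p(\varepsilon)$ be obtained by moving mass $\varepsilon$ to $p_1$ from $p_i$, or from the continuous part, and re-ranking. This is possible for small $\varepsilon$ of either sign, and $\boldsymbol q(\boldsymbol p(\varepsilon))$ is polynomial in $\varepsilon$. Its derivative at $0$ is annihilated by every $\ell\in O$, so it is zero. But its first coordinate is $P_n$, whose derivative is $n(p_1^{n-1}-p_i^{n-1})$ or $np_1^{n-1}$. Both are positive, a contradiction. ∎

## 6 Complements

Theorem 2(a) and Lemma 3 answer the opening question for $n=4,5$ by explicit linear inequalities.

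**Corollary 12.** *A probability vector $\boldsymbol q$ lies in $\mathcal L_4$ if and only if, for all integers $c\ge0$,*
$$\frac{q_3}6-\frac{2c}7q_2+c(c+1)q_1\ge0\qquad\text{and}\qquad q_4-\frac c3q_3+\frac{c(c+1)}7q_2\ge0.$$
*A probability vector $\boldsymbol q$ lies in $\mathcal L_5$ if and only if $L_{\boldsymbol q}(t(1-t)g_a)\ge0$ for all integers $a\ge2$, and $L_{\boldsymbol q}(g_ag_b)\ge0$ for all integers $1\le a\le b-2$.*

Maximizing $S(n,i)f_i(1/m)$ over $m$ also gives analogues of Pitman's bound $\mathbb P(K_3=2)\le\frac34$ from [7]. Every infinite exchangeable sequence satisfies
$$\mathbb P(K_4=3)\le\frac{72}{125},\qquad\mathbb P(K_5=3)\le\frac{50}{81},\qquad\mathbb P(K_5=4)\le\frac{525}{1024}.$$
Equality holds for uniform sampling from $5$, $3$ and $8$ values respectively.

For $n\ge6$ we have not identified the extreme points of $\mathcal L_n$. Theorem 2(b) shows that no countable list can describe them.
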